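# Online Learning: The Price of Additive Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Burkholder method of Foster, Rakhlin, and Sridharan turns an additive sufficient statistic into an online strategy that stores nothing else. Its main application is a strategy for $d\times k$ matrix prediction, $k\le d$, whose regret scales with the matrix variance and whose statistic has dimension $\Theta(d^2)$. We determine how far this statistic can be compressed. Up to logarithmic factors, the optimal dimension is $d\min\{d,k^2\}$. The lower bound holds for every continuous additive statistic of the data and every prediction rule built on it, whether or not the rule comes from a Burkholder function.

In contrast, a recursively updated statistic of dimension $O(dk)$ attains the same regret, so additivity has a polynomial cost in memory. The main step is a lower bound for nonlinear features: approximating $\langle u,x\rangle^2$ within $\varepsilon\ge d^{-1/2}$ on the sphere takes rank $d/\varepsilon^2$, up to logarithmic factors.

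## 1 Introduction

An online learner that cannot keep its data must decide what to remember, and the simplest memory is a running sum of features. Foster, Rakhlin, and Sridharan (2018) developed a general theory of such *additive* statistics. When a regret inequality can be written in terms of the sum, and the associated martingale inequality holds, they obtain a strategy that sees the past only through that sum. Their method also accommodates recursive updates, although none of their examples needs them. They give no lower bound on the size of a statistic.

The question of size is most pressing in their matrix example. For $d\times k$ instances and comparators of bounded nuclear norm, their regret bound is governed by the variance that appears in matrix concentration inequalities. To achieve it, the strategy stores $\sum_t X_tX_t^\top$. When $k\ll d$, as in learning $k$ tasks with $d$ features, this matrix is much larger than the model being learned.

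We determine how much of this memory is needed for regret within polylogarithmic factors of their bound.

| Statistic | Dimension |
|---|---|
| Additive, Foster et al. (2018) | $\Theta(d^2)$ |
| Best possible additive (Theorems 1 and 2) | $\widetilde\Theta(d\min\{d,k^2\})$ |
| Recursive (Theorem 3) | $O(dk)$ |

Thus their statistic is essentially optimal among additive ones once $k\ge\sqrt d$, and it can be compressed below that threshold. At $k=\sqrt d$, dropping additivity reduces the dimension from about $d^2$ to $d^{3/2}$.

The upper bounds combine their Burkholder function with known sketches. Our main contribution is the lower bound, which faces two obstacles. First, a learner is never asked to report the variance, so it might meet the regret bound without knowing it. We show that, on some large submatrix, the statistic must determine the variance approximately. Second, the features may be arbitrary continuous functions, so lower bounds for linear sketches do not apply. The standard packing and rank arguments for nonlinear features stop at $dk$, where there is no separation. We get past $dk$ by testing the features against suitable couplings of Gaussian vectors.

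## 2 Problem Setup and Additive Statistics

Fix $1\le k\le d$ with $d\ge3$, and let $\mathcal X$ be the spectral-norm unit ball of $\mathbb R^{d\times k}$. On round $t$ the learner receives $X_t\in\mathcal X$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t\in[-1,1]$. The loss $\ell$ is convex and 1-Lipschitz in the prediction, and $\delta_t$ denotes a subderivative at $\hat y_t$. Regret is measured against the nuclear-norm unit ball:
$$\mathrm{Reg}_n=\sum_{t=1}^n\ell(\hat y_t,y_t)-\min_{\|W\|_1\le1}\sum_{t=1}^n\ell(\langle W,X_t\rangle,y_t).$$
The *variance* of a finite list $\mathsf A$ of matrices is
$$\mathrm{var}(\mathsf A)=\max\Big\{\Big\|\sum_{X\in\mathsf A}XX^\top\Big\|,\ \Big\|\sum_{X\in\mathsf A}X^\top X\Big\|\Big\}.$$
For each $\eta>0$, Foster et al. (2018) achieve
$$\mathrm{Reg}_n\le\frac\eta2\,\mathrm{var}(X_{1:n})+\frac{R^2}{2\eta}\tag{1}$$
with $R^2=2\log(d+k)$. The best $\eta$ gives $R\sqrt{\mathrm{var}(X_{1:n})}$, so we call $R$ the *ratio*.

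Our lower bounds use only the absolute loss and labels $\pm1$. In that case
$$\mathrm{Reg}_n=\Big\|\sum_ty_tX_t\Big\|-\sum_ty_t\hat y_t,\tag{2}$$
and we call $\sum_t y_t\hat y_t$ the learner's *gain*. For independent fair signs $\epsilon_t$,
$$\mathbb E\Big\|\sum_t\epsilon_tX_t\Big\|\ge\sqrt{\mathrm{var}(X_{1:n})/3}.\tag{3}$$
To see this, apply the sum or its transpose to a unit vector attaining the variance, and let $Z$ be the length of the result. Then $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives (3).

**Additional notation.** The spectral, nuclear, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$. For vectors we write $|\cdot|$ and $|\cdot|_1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Two ways to use a statistic

The first definition records what a sufficient statistic pair and its Burkholder function provide in Foster et al. (2018).

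**Definition 1.** A map $\mathbf T:\mathcal X\times[-1,1]^2\to\mathbb R^m$, continuous in $X$, *certifies ratio $R$* if for every $\eta$ and $n$ there is a real function $\mathbf U$, defined on finite sums of values of $\mathbf T$, such that:

1. $\mathbf U(0)\le0$.
2. For all instances, predictions, and labels, $\mathbf U(\sum_{t\le n}\mathbf T(X_t,\hat y_t,\delta_t))$ is at least the absolute-loss regret minus the right side of (1).
3. $\mathbb E_\epsilon\mathbf U(\tau+\mathbf T(X,\hat y,\epsilon))\le\mathbf U(\tau)$ for all $\tau,X,\hat y$.

The second asks only that some strategy succeed, and it tells that strategy the variance in advance.

**Definition 2.** A continuous map $\mathbf T:\mathcal X\times\{\pm1\}\to\mathbb R^m$ *supports ratio $R$* if, for arbitrarily large $\sigma$, there is a strategy such that:

1. The law of $\hat y_t$ depends only on $t$, $X_t$, and $\sum_{s<t}\mathbf T(X_s,y_s)$.
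2. The expected regret (2) is at most $R\sigma$ on every sequence of variance at most $\sigma^2$.

We impose no regularity on $\mathbf U$ or on the prediction rule. Some regularity of $\mathbf T$ is necessary: if its values are distinct and rationally independent, a single real sum determines the whole multiset of examples.

**Theorem 1.** *Let $R\ge1$. If an $m$-dimensional statistic certifies ratio $R$, then*
$$m\ge c\,\frac{d\min\{d,k^2\}}{R^4\log^{11}d}.$$
*If it supports ratio $R$, the same bound holds with $R^{10}$ in place of $R^4$.*

We first give the matching strategies, and then prove Theorem 1 in Sections 4 and 5. Proofs not given in the text are in Appendix A.

## 3 Compressing the Statistic

Write $S_t=\sum_{s\le t}\delta_sX_s$, $\Sigma_t=\sum_{s\le t}X_sX_s^\top$, and $\Gamma_t=\sum_{s\le t}X_s^\top X_s$. Only $\Sigma_t$ is large, and
$$\operatorname{tr}\Sigma_t=\operatorname{tr}\Gamma_t\le k\,\mathrm{var}(X_{1:t}).\tag{4}$$
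It should therefore suffice to know $\Sigma_t$ within $(\varepsilon/k)\operatorname{tr}\Sigma_t$ in spectral norm, for a fixed $\varepsilon\in(0,1]$.

We start from the potential of Foster et al. (2018, Theorem 2),
$$F(S,\Sigma,\Gamma)=\frac1\eta\log\operatorname{tr}\exp\begin{pmatrix}-\eta^2\Sigma/2&\eta S\\ \eta S^\top&-\eta^2\Gamma/2\end{pmatrix}-\frac{\log(d+k)}\eta .$$
Both of our strategies replace it by a function $F_t(S)$ computable from a sketch, and predict
$$\hat y_t=\tfrac12\big[F_t(S_{t-1}-X_t)-F_t(S_{t-1}+X_t)\big].\tag{5}$$

**An additive sketch.** Carl and Defant (1997) showed that for every $m$ there is a linear map $\Lambda:\mathbb R^{d\times d}\to\mathbb R^m$ with
$$\|Z\|_F\le C\sqrt{d/m}\,\|Z\|_1\qquad\text{whenever }\Lambda Z=0.\tag{6}$$
Take $m=\min\{d^2,\lceil Cdk^2/\varepsilon^2\rceil\}$, with $\Lambda$ the identity if $m=d^2$, so that $\|Z\|\le\frac{\varepsilon}{2k}\|Z\|_1$ on the kernel. Define
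$$\mathcal C_t=\{\Sigma\succeq0:\Lambda\Sigma=\Lambda\Sigma_t,\ \operatorname{tr}\Sigma=\operatorname{tr}\Gamma_t\},\qquad F_t(S)=\min_{\Sigma\in\mathcal C_t}F(S,\Sigma,\Gamma_t).$$

**Theorem 2.** *With this choice, strategy (5) satisfies*
$$\mathrm{Reg}_n\le\frac\eta2(1+\varepsilon)\,\mathrm{var}(X_{1:n})+\frac{\log(d+k)}\eta.\tag{7}$$
*The statistic $(\delta\hat y,\delta X,X^\top X,\Lambda(XX^\top))$ has dimension $O(d\min\{d,k^2/\varepsilon^2\})$ and certifies ratio $\sqrt{2(1+\varepsilon)\log(d+k)}$. Its last three components, with $\delta=-y$, support the same ratio.*

**A recursive sketch.** Let $q=\lceil k/\varepsilon\rceil$ and $B_0=0$. The Frequent Directions update (Ghashami et al., 2016) is
$$B_t=(B_{t-1}+X_tX_t^\top-\rho_tI)_+,$$
where $\rho_t$ is the $q$th largest eigenvalue of $B_{t-1}+X_tX_t^\top$, or zero if $q>d$. Following Luo et al. (2019) and Feinberg et al. (2023), we add the discarded amount back:
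$$\widehat\Sigma_t=B_t+\sum_{s\le t}\rho_sI,\qquad F_t(S)=F(S,\widehat\Sigma_t,\Gamma_t).$$

**Theorem 3.** *With this choice, strategy (5) also satisfies (7). Its state consists of $O(dk/\varepsilon)$ real numbers and is updated by a continuous function of the previous state, $X_t$, and $\delta_t$.*

Both statistics are deterministic and continuous, so the gap between Theorems 1 and 3 is due to additivity.

## 4 A Learner Must Know the Variance

For a statistic as in Definition 1, abbreviate $\mathbf T(X,0,-y)$ to $\mathbf T(X,y)$. Under either definition, set
$$\Psi(X)=\mathbf T(X,1)+\mathbf T(X,-1),\qquad\Psi(\mathsf A)=\sum_{X\in\mathsf A}\Psi(X).$$
This is what the learner remembers about examples whose labels cancel. A *$K$-collision* is a pair of lists of equal length with
$$\Psi(\mathsf A)=\Psi(\mathsf B)\qquad\text{and}\qquad\mathrm{var}(\mathsf A)>K\,\mathrm{var}(\mathsf B).$$

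**Lemma 1.** *A statistic that certifies ratio $R$ has no $3R^2$-collision.*

**Proof.** Take a fixed sequence of instances with independent fair labels. Let $(X'_t,y'_t)$ be a random sequence that always has the same length and the same statistic. Properties 1 and 3 show that the final value of $\mathbf U$ has nonpositive mean. Apply property 2 to the primed sequence with zero predictions, and optimize $\eta$. This gives
$$\mathbb E\Big\|\sum_ty'_tX'_t\Big\|\le R\sqrt{\mathbb E\,\mathrm{var}(X')}.\tag{8}$$

Now suppose $\mathsf A,\mathsf B$ have equal length and $\Psi(\mathsf A)=\Psi(\mathsf B)$. Present $2n$ copies of $\mathsf A$ with fair labels. Let $n'\le n$ be the largest number such that every entry of $\mathsf A$ receives each label at least $n'$ times. Then $\mathbb E(n-n')=O(\sqrt n)$.

Replace $n'$ positive and $n'$ negative copies of $\mathsf A$ by the corresponding copies of $\mathsf B$. The statistic and the signed sum are unchanged, while the variance is at most $2n\,\mathrm{var}(\mathsf B)+2(n-n')\,\mathrm{var}(\mathsf A)$. Combining (3) with (8) and letting $n\to\infty$ gives $\mathrm{var}(\mathsf A)\le3R^2\,\mathrm{var}(\mathsf B)$. ∎

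This proof does not extend to general strategies, because two histories with the same final statistic may give the learner different gains. We use many collisions instead. A *block* is the set of matrices in $\mathcal X$ supported on given sets of rows and columns. Blocks are *disjoint* if they share no row and no column.

**Lemma 2.** *Suppose a statistic supports ratio $R\ge1$, and let $K=\lceil54R^2\rceil$. Among any $K+1$ pairwise disjoint blocks, at least one contains no $K$-collision.*

Informally, a collision hides how long a random walk in its block has been running. The adversary exploits this to extract a small amount of regret from the block. These amounts add over disjoint blocks, whereas the variance is only their maximum.

For small $k$ we also need the following consequence of the Borsuk–Ulam theorem. Wagstaff et al. (2022) use that theorem in a similar way for sums of continuous features.

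**Lemma 3.** *A statistic that certifies or supports any finite ratio has $m\ge dk/2$.*

## 5 The Rank of the Squared Inner Product

It remains to show that low-dimensional statistics have collisions. For a probability measure $\nu$ on the sphere $S^{d-1}$ and a real $k\ge1$, put
$$w_k(\nu)=\max\{\|\mathbb E_\nu xx^\top\|,\ 1/k\}.$$

**Definition 3.** A *$(K,k)$-kernel of rank $m$* is a function $f(u,x)=\langle\alpha(u),\psi(x)\rangle$, with $\alpha,\psi:S^{d-1}\to\mathbb R^m$ bounded and measurable, such that for all $u$, $x$, and $\nu$,
$$f(u,x)\ge\langle u,x\rangle^2\qquad\text{and}\qquad\mathbb E_{x\sim\nu}f(u,x)\le Kw_k(\nu).$$

**Lemma 4.** *Let $\psi:S^{d-1}\to\mathbb R^m$ be continuous and let $K\ge1$. Suppose that $w_k(\nu)\le Kw_k(\nu')$ whenever $\nu,\nu'$ are the empirical measures of two lists with the same length and the same $\psi$-sum. Then there is a $(2K,k)$-kernel of rank $m+1$.*

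**Theorem 4.** *Let $K\ge1$ and $CK^2\log^6d\le k\le\sqrt d$. Every $(K,k)$-kernel has rank*
$$m\ge\frac{c\,dk^2}{K^2\log^{11}d}.$$

The proof first extracts the quadratic parts of $\alpha$ and $\psi$ by combining Gaussian noise operators, an adaptation of Pisier's (1980) bound on the Rademacher projection. The extraction is accurate only on average, so we cannot evaluate the quadratic parts at a worst-case point. We can, however, evaluate them on any *coupling* of two Gaussian vectors. The rest of the proof constructs couplings under which $x$ is well spread given $u$, but a low-rank kernel is still large.

**Proof of Theorem 1.** Let $\kappa=\min\{k,\sqrt d\}$. In the certifying case set $K=3R^2$ and $r=1$. In the supporting case set $K=\lceil54R^2\rceil$ and $r=K+1$. In both cases it suffices to prove
$$m\ge \frac{c\,d\kappa^2}{r^3K^2\log^{11}d}.$$
If $\kappa\le CrK^2\log^6d$, this follows from Lemma 3.

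Otherwise, Lemma 1 or Lemma 2 gives a block with no $K$-collision that has $d'=\lfloor d/r\rfloor$ rows and $k'=\lfloor\kappa/r\rfloor\le\sqrt{d'}$ columns. Within this block define $\psi(x)=\sum_{j\le k'}\Psi(xe_j^\top)$ for $x\in S^{d'-1}$. If $x_1,\dots,x_N$ have empirical measure $\nu$, the list $(x_ie_j^\top)_{i,j}$ has variance exactly $Nk'w_{k'}(\nu)$. Lemma 4 therefore applies, and Theorem 4 gives $m+1\ge c\,d'k'^2/(K^2\log^{11}d)$. ∎

The same tools give two statements that do not involve learning.

**Corollary 1.** *Let $d^{-1/2}\le\varepsilon\le c\log^{-6}d$. Each of the following requires $m\ge c\,d/(\varepsilon^2\log^{11}d)$.*

1. *Bounded measurable maps $\alpha,\psi:S^{d-1}\to\mathbb R^m$ with $|\langle\alpha(u),\psi(x)\rangle-\langle u,x\rangle^2|\le\varepsilon$ everywhere.*
2. *A continuous map $\psi:S^{d-1}\to\mathbb R^m$ such that $n$ and $\sum_{t\le n}\psi(x_t)$ always determine $\sum_{t\le n}x_tx_t^\top$ within $\varepsilon n$ in spectral norm.*

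**Proof.** In the first case, adding the constant $\varepsilon$ gives a $(3,1/\varepsilon)$-kernel of rank $m+1$. In the second, Lemma 4 applies with $K=3$ and $k=1/\varepsilon$. Now use Theorem 4. ∎

**Related work.** The closest precedent concerns frequency estimation. There, deterministic linear sketches need $\Omega(\varepsilon^{-2})$ coordinates (Ganguly, 2008; Nelson et al., 2014), while the recursive summary of Misra and Gries (1982) needs $O(\varepsilon^{-1})$ counters. For covariance sketches that are linear in $xx^\top$, the corresponding question is about widths of Schatten classes (Carl and Defant, 1997; Hinrichs et al., 2021).

For nonlinear features, the best bounds we know of are of order $d/\varepsilon$. Ghashami et al. (2016) prove a space bound of this order for general covariance sketches. Alon's (2009) rank theorem, applied to $e^{c\varepsilon d}$ unit vectors with pairwise squared inner products at most $\varepsilon$, gives $d/(\varepsilon\log(1/\varepsilon))$. Corollary 1 gains a further factor of $1/\varepsilon$, up to logarithms, and nearly matches the linear sketch (6).

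## 6 Discussion

**Additive versus recursive statistics.** The recursive extension proposed at the end of Foster et al. (2018) is already needed in their own matrix example, if memory is to stay proportional to the model size. A search over additive statistics cannot find the strategy of Theorem 3, even if it allows all continuous features and all Burkholder functions.

**What remains open.** We have not determined the correct powers of $R$ and $\log d$, so the tradeoff for polynomially large ratios is open. Our definitions also require a fixed deterministic feature map that does not depend on $\eta$ or $\sigma$. Theorem 1 does not cover features that use fresh randomness or a seed hidden from the adversary.

## A Proofs

### A.1 Proofs from Section 3

The potential $F$ vanishes at zero, is jointly convex, is nonincreasing in $\Sigma$, and is 1-Lipschitz in $S$ for the spectral norm. Bounding the trace below by the top eigenvalue gives
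$$F(S,\Sigma,\Gamma)\ge\|S\|-\frac\eta2\max\{\|\Sigma\|,\|\Gamma\|\}-\frac{\log(d+k)}\eta.\tag{9}$$
Foster et al. (2018, Theorem 2) prove that, for $\Sigma,\Gamma\succeq0$,
$$\mathbb E_\epsilon F(S+\epsilon X,\Sigma+XX^\top,\Gamma+X^\top X)\le F(S,\Sigma,\Gamma).\tag{10}$$

Both choices of $F_t$ are convex and 1-Lipschitz, with $F_0(0)=0$. In particular, (5) lies in $[-1,1]$. We will check that
$$\mathbb E_\epsilon F_t(S+\epsilon X_t)\le F_{t-1}(S).\tag{11}$$
Given (11), the inequality $\delta\hat y_t+F_t(S_{t-1}+\delta X_t)\le F_{t-1}(S_{t-1})$ holds at $\delta=\pm1$, and hence on $[-1,1]$ by convexity. Summing and linearizing the loss gives
$$\mathrm{Reg}_n\le\sum_t\delta_t\hat y_t+\|S_n\|\le\|S_n\|-F_n(S_n).\tag{12}$$

**Proof of Theorem 2.** The set $\mathcal C_t$ is compact and convex, and it contains $\mathcal C_{t-1}+X_tX_t^\top$. Applying (10) at the minimizer that defines $F_{t-1}(S)$ proves (11).

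By (4), every $\Sigma\in\mathcal C_n$ satisfies
$$\|\Sigma-\Sigma_n\|\le\frac\varepsilon{2k}\cdot2\operatorname{tr}\Gamma_n\le\varepsilon\,\mathrm{var}(X_{1:n}).$$
Now (9) and (12) give (7).

The same estimates show that $\sum_{s\le t}\delta_s\hat y_s+F_t(S_t)$, which is a function of the statistic, satisfies Definition 1 after $(1+\varepsilon)\eta$ is renamed $\eta$. The prediction does not use the first component of the statistic, so tuning $\eta$ to $\sigma$ gives Definition 2. ∎

**Proof of Theorem 3.** The update satisfies
$$B_{t-1}+X_tX_t^\top-\rho_tI\preceq B_t\preceq B_{t-1}+X_tX_t^\top,$$
and it removes at least $q\rho_t$ from the trace. The left inequality gives $\widehat\Sigma_t\succeq\widehat\Sigma_{t-1}+X_tX_t^\top$, so (11) follows from (10) and monotonicity.

The right inequality gives $B_n\preceq\Sigma_n$, and the trace estimate gives $q\sum_t\rho_t\le\operatorname{tr}\Sigma_n$. Thus $\|\widehat\Sigma_n\|\le(1+\varepsilon)\,\mathrm{var}(X_{1:n})$, which proves (7).

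The matrix $B_t$ has rank less than $q$, so it can be stored in factored form. For continuous coordinates, store $\Lambda B_t$ instead, with $m=Cdq$ in (6). A matrix of rank at most $2q$ has $\|Z\|_1\le\sqrt{2q}\,\|Z\|_F$, so no nonzero such matrix lies in the kernel. By compactness, $\Lambda$ is bi-Lipschitz on matrices of rank at most $q$. The update is therefore continuous in these coordinates. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 2.** Let $r=K+1$, and suppose block $i$ contains a $K$-collision $(\mathsf A_i,\mathsf B_i)$ for every $i\le r$. By repeating lists, we may assume that for some $w>0$,
$$w\le\mathrm{var}(\mathsf A_i)\le2w,\qquad\mathrm{var}(\mathsf B_i)\le2w/K.$$
Let $\mathcal Z$ be the finite set of matrices in these lists. Take a large $\sigma$ from Definition 2 and put $n=\lfloor\sigma^2/(9w)\rfloor$. Asymptotic notation refers to $\sigma\to\infty$, with constants that depend on the lists and on $K$ but not on the strategy.

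Append a constant coordinate to $\mathbf T$, so that it records time. This preserves collisions. The learner's mean prediction is then a function $g(\zeta,X)\in[-1,1]$ of the statistic and the instance, which we extend by zero to unreachable $\zeta$.

The *balance* $s\in\mathbb Z^{\mathcal Z}$ of a history records, for each matrix, the number of positive labels minus the number of negative labels. If $N\in\mathbb Z^{\mathcal Z}$ counts the negative labels, the statistic is $\Psi(N)+\Theta(s)$ and the signed sum is $S(s)$, where
$$\Psi(N)=\sum_XN_X\Psi(X),\qquad\Theta(s)=\sum_Xs_X\mathbf T(X,1),\qquad S(s)=\sum_Xs_XX.$$

*Three kinds of phases.* Our sequences begin with a noise phase. They continue with $O(1)$ random phases and jumps, all independent of the noise phase.

- **Noise phase.** Draw $\xi$ uniformly from $\{1,\dots,\lceil n^{0.9}\rceil\}^{\mathcal Z}$. Present each $X$ with fair labels until one label has appeared $\xi_X$ times, and then use the other label until it catches up. The fair rounds have mean gain zero, and the expected number of other rounds is $O(n^{0.45})=o(\sigma)$. The phase ends with statistic $\Psi(\xi)$ and balance zero.
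- **Random phase.** Present a list of $O(n)$ matrices with fair labels, conditioned on changing the balance by at most $n^{0.6}$ in $\ell_1$. The excluded event has probability $e^{-\Omega(n^{0.2})}$, so the expected gain is $o(1)$. The change in balance has a symmetric law.
- **Jump.** To *push* from balance zero to $s$, go through $\mathcal Z$ in a fixed order and present $(X,\operatorname{sign}s_X)$ exactly $|s_X|$ times. To *pull* back, reverse the order and negate the labels. A jump from $s$ to $s'$ is a pull followed by a push. We use only balances of size $O(n^{0.6})$.

*The gain of a jump.* For $j\in\{0,\dots,K\}^r$ define
$$z_j=n\sum_ij_i\Psi(\mathsf A_i),\qquad g_j(s,X)=\mathbb E_\xi\,g\big(z_j+\Psi(\xi)+\Theta(s),X\big).$$
Let $\pi_j(s)$ be the sum of $y\,g_j(\text{current balance},X)$ over the rounds of the push to $s$. The corresponding sum for the pull is $-\pi_j(s)+O(1)$, because for each $X$ all terms cancel except those at the two ends.

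Say that a history is *at $j$* if its random phases have presented, for each $i$, a total of $2nj_i$ copies of $\mathsf A_i$ or $\mathsf B_i$. On every round of a jump made at $j$, the statistic equals
$$z_j+\Psi(\xi+e)+\Theta(\text{current balance}),$$
where $e$ is an integer vector independent of $\xi$ with $|e|_1=O(n^{0.6})$. Shifting $\xi$ by $e$ changes its law by $O(n^{-0.3})$ in total variation. A jump has $O(n^{0.6})$ rounds, so its expected gain, given the labels of the random phases, is
$$\pi_j(s')-\pi_j(s)+O(n^{0.3}).\tag{13}$$
Normalize $\pi_j$ by setting
$$\Omega_j=\{s:|s|_1\le(1+|j|_1)n^{0.6}\},\qquad\phi_j=\pi_j-\min_{\Omega_j}\pi_j.$$

The random phases of each sequence played below contain at most $2nK$ copies of $\mathsf B_i$ and $2n$ copies of $\mathsf A_i$. Since the blocks are disjoint, the variance is at most $8nw+O(n^{0.9})\le\sigma^2$. The regret guarantee therefore applies.

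*Step 1: the potentials dominate the norm.* After the noise phase, reach $j$ in one random phase using the lists $\mathsf B_i$, and jump to any $s\in\Omega_j$. By (13) and the nonnegativity of $\phi_j$ on $\Omega_j$, the expected gain is at most $\phi_j(s)+o(\sigma)$. Hence (2) gives
$$\phi_j(s)\ge\|S(s)\|-R\sigma-o(\sigma).\tag{14}$$

*Step 2: the potentials grow along every line.* Let $G_i$ be the change in balance in a random phase with $2n$ copies of $\mathsf A_i$. For $j_i<K$ define
$$J(j,i)=\max_{s\in\Omega_j}\big[\mathbb E\,\phi_{j+e_i}(s+G_i)-\phi_j(s)\big].$$
Fix all coordinates of $j$ except the $i$th. Start at $j_i=0$ from a point $s^*\in\Omega_j$ with $\phi_j(s^*)=0$, and add independent copies $G_i^1,\dots,G_i^K$ of $G_i$. The partial sums stay in the appropriate sets $\Omega_j$. Telescoping and using (14),
$$\sum_{j_i=0}^{K-1}J(j,i)\ge\mathbb E\big\|S(s^*)+S(G_i^1+\dots+G_i^K)\big\|-R\sigma-o(\sigma).$$
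By symmetry, dropping $S(s^*)$ does not increase the expectation. By (3), what remains is at least $\sqrt{2nKw/3}-o(1)\ge2R\sigma-o(\sigma)$. Thus
$$\sum_{j_i=0}^{K-1}J(j,i)\ge R\sigma-o(\sigma).\tag{15}$$

*Step 3: collecting regret from every block.* Take $j\in\{0,\dots,K-1\}^r$ and put $j^i=j+e_1+\dots+e_i$. Reach $j^0=j$ as in Step 1. For $i=1,\dots,r$, jump to a maximizer $s_i$ in the definition of $J(j^{i-1},i)$, and play a random phase with $2n$ copies of $\mathsf A_i$. Finally, jump to a zero of $\phi_{j^r}$ in $\Omega_{j^r}$.

By (13), the expected gain is at most
$$\sum_i\big[\phi_{j^{i-1}}(s_i)-\mathbb E\,\phi_{j^i}(s_i+G_i)\big]+o(\sigma)=-\sum_iJ(j^{i-1},i)+o(\sigma).$$
The regret guarantee gives $\sum_iJ(j^{i-1},i)\le R\sigma+o(\sigma)$. Averaging over uniform $j$ and applying (15) to each summand yields
$$\frac rK\,R\sigma\le R\sigma+o(\sigma).$$
This contradicts $r=K+1$. ∎

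**Proof of Lemma 3.** If $2m<dk$, the Borsuk–Ulam theorem gives $X$ with $\|X\|=1$ and $\mathbf T(X,y)=\mathbf T(-X,y)$ for both labels. Let $y_1,\dots,y_n$ be fair signs.

The sequences $(X,y_t)$ and $(y_tX,y_t)$ have the same statistic. In the certifying case, (8) gives $n\le R\sqrt n$, which fails for large $n$.

In the supporting case, draw one more fair sign $b$ and present $(by_tX,y_t)$. The statistic is a function of the past labels, and $y_t$ is independent of the pair $(y_{1:t-1},by_t)$. The expected gain is therefore zero. The expected regret is $n$ and the variance is $n$, so taking $n=\lfloor\sigma^2\rfloor$ gives a contradiction. ∎

### A.3 Proofs from Section 5

**Proof of Lemma 4.** We use the theorem of Seymour and Zaslavsky (1984): if $\nu$ is a probability measure of full support on a path-connected space and $h$ is a continuous integrable map into $\mathbb R^s$, then for every sufficiently large $N$ there are $N$ points whose $h$-average equals $\mathbb E_\nu h$.

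Suppose $\mathbb E_\nu\psi=\mathbb E_{\nu'}\psi$. Mix both measures with the uniform measure, giving it weight $t>0$, and apply the theorem to $h(x)=(\psi(x),xx^\top)$ with a common $N$. Letting $t\to0$ shows that $w_k(\nu)\le Kw_k(\nu')$.

Fix $u$. On the convex set of means $\zeta=\mathbb E_\nu\psi$, define
$$p(\zeta)=\sup_{\nu:\,\mathbb E_\nu\psi=\zeta}\mathbb E_\nu\langle u,x\rangle^2,\qquad q(\zeta)=K\inf_{\nu:\,\mathbb E_\nu\psi=\zeta}w_k(\nu).$$
These functions are finite, $p$ is concave, $q$ is convex, and $p\le q$. Fenchel duality (Rockafellar, 1970, Theorem 31.1) gives an affine function $a_u$ with $p\le a_u\le q$. Thus $a_u(\psi(x))$ satisfies both inequalities of Definition 3 with constant $K$.

To make the dependence on $u$ bounded and measurable, round $u$ to a point $u'$ of a finite $1/(2k)$-net and set $f(u,x)=a_{u'}(\psi(x))+1/k$. This is a $(2K,k)$-kernel of rank $m+1$. ∎

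The remainder of this section proves Theorem 4.

**Normalization.** Put $L=\log d$. We may assume $m\le d^2$. The hypotheses imply that $K\le d$ and that $d$ exceeds a large absolute constant.

By averaging over signs, take $\alpha$ and $\psi$ to be even. Extend them to $\mathbb R^d\setminus\{0\}$, homogeneously of degrees 0 and 2 respectively. Then
$$\langle u,x\rangle^2/|u|^2\le f(u,x)\le K|x|^2.\tag{16}$$
For fixed $u$ and random $x$, apply Definition 3 to the law of $x/|x|$ weighted by $|x|^2$. This gives
$$\mathbb Ef(u,x)\le K\big(\|\mathbb Exx^\top\|+\mathbb E|x|^2/k\big).\tag{17}$$

From now on both arguments of $f$ have standard Gaussian marginals, so Gaussian null sets can be ignored. Write $\|\cdot\|_2$ for the Gaussian $L^2$ norm. After changing basis and discarding redundant coordinates, the coordinates of $\psi$ are orthonormal. Hence $\|\psi\|_2\le d$ and $|\alpha(u)|=\|f(u,\cdot)\|_2\le2Kd\le2d^2$.

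Let $\alpha^{(j)},\psi^{(j)}$ be the Hermite components of degree $2j$. There are linear maps $\Phi,\Phi':\mathbb R^d\otimes\mathbb R^d\to\mathbb R^m$, vanishing on antisymmetric matrices, with
$$\psi^{(1)}(x)=\Phi(xx^\top-I),\qquad\alpha^{(1)}(u)=\Phi'(uu^\top-I).$$
They satisfy $\|\Phi\|_F\le d$ and $\|\Phi'\|_F\le2d^2$. We view $G=\Phi'^\top\Phi$ both as an operator and as the 4-tensor
$$G(u_1,u_2,x_1,x_2)=\langle\Phi'(u_1\otimes u_2),\Phi(x_1\otimes x_2)\rangle.$$
Note that $\|G\|_F\le2d^3$.

With $z$ standard Gaussian, the noise operator is
$$N_\theta\psi(x)=\mathbb E_z\psi\big(\sqrt\theta\,x+\sqrt{1-\theta}\,z\big)=\sum_j\theta^j\psi^{(j)}(x).$$
Set $D=\lceil10L\rceil$. Markov's polynomial inequality says that $\sup|p'|\le4D^2\sup|p|$ on $[0,1/2]$ for every polynomial $p$ of degree at most $D$.

A *coupling* is a random quadruple $(u_1,u_2,x_1,x_2)$ in which $(u_1,u_2)$ and $(x_1,x_2)$ are each standard Gaussian in $\mathbb R^{2d}$. Its *cost* is
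$$\gamma=\mathbb E\,\big\|\mathbb E[x_1x_1^\top+x_2x_2^\top\mid u_1,u_2]\big\|\ge2.$$

**Lemma 5.** *Every coupling satisfies $|\mathbb EG(u_1,u_2,x_1,x_2)|\le CKL^4(\gamma+d/k)$.*

**Proof.** By Markov's polynomial inequality and Hahn–Banach, there is a signed measure $\omega$ on $[0,1/2]$, of total variation at most $4D^2$, with $\int p\,d\omega=p'(0)$ whenever $\deg p\le D$. Put $\tilde\psi=\int N_\theta\psi\,d\omega(\theta)$. Orthogonality of the Hermite components gives
$$\|\tilde\psi-\psi^{(1)}\|_2\le4D^22^{-D}\|\psi\|_2\le d^{-4}\|\psi\|_2.$$
The same holds for the analogously defined $\tilde\alpha$.

Let $u$ be either of $u^\pm=(u_1\pm u_2)/\sqrt2$, and let $x$ be either of $x^\pm=(x_1\pm x_2)/\sqrt2$. Both are standard Gaussian, and $xx^\top\preceq x_1x_1^\top+x_2x_2^\top$. Apply (17) conditionally on $u_1,u_2$ and the noise added to $u$. For all $\theta,\theta'$ this gives
$$0\le\mathbb E\langle N_\theta\alpha(u),N_{\theta'}\psi(x)\rangle\le K(\gamma+d/k).$$
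Integrate against $\omega\otimes\omega$, and use Cauchy–Schwarz to replace $\tilde\alpha,\tilde\psi$ by $\alpha^{(1)},\psi^{(1)}$. We obtain
$$|\mathbb E\langle\alpha^{(1)}(u),\psi^{(1)}(x)\rangle|\le16D^4K(\gamma+d/k)+1.$$
The lemma follows because $2\Phi(x_1\otimes x_2)=\psi^{(1)}(x^+)-\psi^{(1)}(x^-)$, and likewise for $\Phi'$. ∎

**Lemma 6.** *Every orthogonal projection $\Pi$ of rank at least $d/2$ satisfies $\langle G,\Pi\otimes\Pi\rangle\ge d/16$.*

**Proof.** Let $u,z$ be independent standard Gaussians, and put $x=\Pi u+(I-\Pi)z$. Define
$$h(\theta)=\mathbb E\langle\alpha(u),N_\theta\psi(x)\rangle=\sum_jh_j\theta^j.$$
Then $|h_j|\le2d^3$. Since $\mathbb E[\psi^{(1)}(x)\mid u]=\Phi(\Pi uu^\top\Pi-\Pi)$ has pure Hermite degree two, Wick's formula gives $h_1=2\langle G,\Pi\otimes\Pi\rangle$.

By (17), $h_0\le2Kd/k$. By (16) and Cauchy–Schwarz,
$$Kd\ge h(\theta)\ge\theta\,\mathbb E\frac{|\Pi u|^4}{|u|^2}\ge\theta\,\frac{(\mathbb E|\Pi u|^2)^2}{\mathbb E|u|^2}\ge\frac{\theta d}4.$$
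The degree-$D$ Taylor polynomial $p$ of $h$ is within 1 of $h$ on $[0,1/2]$. Two applications of Markov's polynomial inequality give $|p''|\le32D^4Kd$ there. Therefore
$$\theta d/4\le3Kd/k+h_1\theta+16D^4Kd\,\theta^2.$$
Take $\theta=1/(256D^4K)$. The last term equals $\theta d/16$, and the hypothesis on $k$ makes the first term on the right at most $\theta d/16$. Hence $h_1\ge d/8$. ∎

For a 4-tensor $H$ and $I\subset\{1,2,3,4\}$, let $\|H\|_{(I)}$ be the spectral norm of the *flattening* whose rows are indexed by the positions in $I$. Up to transposition there are seven nontrivial flattenings. For $\beta\ge1$, call $H$ *$\beta$-balanced* if
$$\|H\|_{(i)}\le\beta\ \ (i=1,2,3,4),\qquad\|H\|_{(12)}\le\beta,\qquad\|H\|_{(13)},\|H\|_{(14)}\le\beta^2.$$
We will use the Cauchy–Schwarz inequality for Kronecker products,
$$\Big\|\sum_jA_j\otimes B_j\Big\|\le\Big\|\sum_jA_jA_j^\top\Big\|^{1/2}\Big\|\sum_jB_j^\top B_j\Big\|^{1/2}.\tag{18}$$
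The next lemma is where the rank of the kernel enters.

**Lemma 7.** *Let $\beta^2=\max\{1,22mL/d\}$. There is a $\beta$-balanced tensor $P$ with $\langle G,P\rangle\ge d/32$.*

**Proof.** Put $\lambda=d^{-8}$. For an orthogonal projection $\Pi$, let $\Phi_\Pi=\Phi(\Pi\otimes\Pi)$ and define
$$P=\Phi_\Pi^\top(\lambda I+\Phi_\Pi\Phi_\Pi^\top)^{-1}\Phi_\Pi,\qquad\Delta(\Pi)=\log\det(I+\Phi_\Pi\Phi_\Pi^\top/\lambda).$$
Then $0\preceq P\preceq\Pi\otimes\Pi$ and $0\le\Delta(\Pi)\le11mL$. The range of $P$ consists of symmetric matrices, so $P_{abce}=\sum_i(E_i)_{ab}(E_i)_{ce}$ for some symmetric $E_i$. Both partial traces of $P$ equal $Q=\sum_iE_i^2$.

Start with $\Pi=I$. If $Q$ has a unit eigenvector $v$ with eigenvalue greater than $\beta^2$, then $v$ lies in the range of $\Pi$, and we replace $\Pi$ by $\Pi'=\Pi-vv^\top$. Since $\Pi\otimes\Pi-\Pi'\otimes\Pi'\succeq vv^\top\otimes\Pi$, concavity of $\log\det$ gives
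$$\Delta(\Pi)-\Delta(\Pi')\ge\operatorname{tr}\big(P(vv^\top\otimes\Pi)\big)=v^\top Qv>\beta^2.$$
The process therefore stops after at most $d/2$ steps, with $Q\preceq\beta^2I$.

At that point $\|P\|_{(12)}\le1$. The Gram matrix of each single-index flattening is a partial trace of $P^2\preceq P$, so $\|P\|_{(i)}\le\beta$. The other two flattenings equal the Kronecker sum $\sum_iE_i\otimes E_i$, whose norm is at most $\beta^2$ by (18). Thus $P$ is $\beta$-balanced.

Finally,
$$\Phi(\Pi\otimes\Pi-P)=\lambda(\lambda I+\Phi_\Pi\Phi_\Pi^\top)^{-1}\Phi_\Pi$$
has Frobenius norm at most $\sqrt{m\lambda}/2\le d^{-3}/2$. Hence $|\langle G,\Pi\otimes\Pi-P\rangle|\le1$, and Lemma 6 finishes the proof. ∎

To realize balanced tensors by couplings, we need the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). For independent standard Gaussians $g_j$, matrices $M_j$ with at most $N$ rows and columns, and $p\ge\max\{2,\log N\}$, it states that
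$$\Big(\mathbb E\Big\|\sum_jg_jM_j\Big\|^p\Big)^{1/p}\le C\sqrt p\,\max\Big\{\Big\|\sum_jM_jM_j^\top\Big\|,\Big\|\sum_jM_j^\top M_j\Big\|\Big\}^{1/2}.\tag{19}$$
We take $p=20L$ throughout.

Following Haagerup and Pisier (1993), we also iterate (19). If $Y$ is obtained by contracting two positions of a 4-tensor $H$ with independent standard Gaussian vectors, then
$$(\mathbb E\|Y\|^p)^{1/p}\le CL\max_I\|H\|_{(I)},\tag{20}$$
where the maximum is over the seven nontrivial flattenings. Indeed, condition on one vector and apply (19). The resulting block row and block column are Gaussian in the other vector, and applying (19) to them produces flattenings of $H$.

**Lemma 8.** *Every $\beta$-balanced tensor $H$ satisfies $|\langle G,H\rangle|\le CKL^5\beta(\beta+d/k)$.*

**Proof.** We split $H$ into three parts and build a coupling for each.

*The decomposition.* Take the singular value decomposition of the flattening $(13)$:
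$$H_{abce}=\sum_j\lambda_j(A'_j)_{ac}(B'_j)_{be},$$
where $(A'_j)$ and $(B'_j)$ are Frobenius-orthonormal families. The four single-index flattenings have Gram matrices
$$\sum_j\lambda_j^2A_j'A_j'^\top,\quad\sum_j\lambda_j^2A_j'^\top A_j',\quad\sum_j\lambda_j^2B_j'B_j'^\top,\quad\sum_j\lambda_j^2B_j'^\top B_j'.$$
Each is at most $\beta^2I$, and deleting terms only decreases them.

Let $H^1$ consist of the terms with $\lambda_j>\beta$. For these terms put $A_j=\sqrt{\lambda_j/\beta}\,A'_j$ and $B_j=\sqrt{\lambda_j/\beta}\,B'_j$. Then $H^1_{abce}=\beta\sum_j(A_j)_{ac}(B_j)_{be}$. The $A_j$ are pairwise orthogonal and satisfy
$$\sum_jA_jA_j^\top\preceq I,\qquad\sum_jA_j^\top A_j\preceq I,\qquad\|A_j\|_F^2\le2\beta,\tag{21}$$
and the same is true of the $B_j$. By (18), $\|H^1\|_{(12)}$ and $\|H^1\|_{(14)}$ are at most $\beta$.

The tensor $H-H^1$ has single-index flattenings at most $\beta$. Its flattenings $(12)$, $(13)$, $(14)$ have norms at most $2\beta$, $\beta$, $2\beta^2$ respectively. Repeat the extraction on it in the flattening $(14)$. This gives a tensor $H^2$ of the same form as $H^1$, with positions 3 and 4 exchanged, that also obeys (21). All seven flattenings of $H^0=H-H^1-H^2$ then have norm at most $3\beta$.

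*Linking Gaussians.* Let $A$ be a random matrix with $\|A\|\le1$, and let $u$ be an independent standard Gaussian. We *link $x$ to $u$ by $A$* by setting
$$x=A^\top u+(I-A^\top A)^{1/2}z,$$
with $z$ a fresh standard Gaussian. Given $A$, the vector $x$ is standard Gaussian, and
$$\mathbb E[ux^\top\mid A]=A,\qquad\mathbb E[xx^\top\mid A,u]\preceq I+A^\top uu^\top A.$$

*A coupling for $H^1$.* This construction is modeled on rounding for the noncommutative Grothendieck inequality (Naor et al., 2014). With $\tau=c/\sqrt L$, set
$$A=\tau\sum_jg_jA_j,\qquad B=\tau\sum_jg_jB_j.$$
By (19) and (21), $\|A\|$ and $\|B\|$ have $L^p$ norm at most $1/e$. The event that either exceeds 1 thus has probability at most $2d^{-20}$. On that event, replace both matrices by zero.

Take $u_1,u_2$ independent of each other and of $g$. Link $x_1$ to $u_1$ by $A$, and link $x_2$ to $u_2$ by $B$. This is a coupling, and
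$$\mathbb E[u_1\otimes u_2\otimes x_1\otimes x_2]=(\tau^2/\beta)H^1+E.$$
The error $E$ comes from the truncation, and Hölder's inequality gives $\|E\|_F\le d^{-8}$.

To bound the cost, note that $\mathbb E[x_1x_1^\top\mid u_1,u_2]\preceq I+\tau^2YY^\top$, where $Y$ has columns $A_j^\top u_1$. The matrix $Y$ is Gaussian, and (21) and orthogonality give $\mathbb EYY^\top\preceq I$ and $\mathbb EY^\top Y\preceq2\beta I$. By (19), $\mathbb E\|Y\|^2\le C\beta L$. The same argument applies to $x_2$, so the cost is at most $C\beta$.

Lemma 5 and $\|G\|_F\le2d^3$ now give
$$|\langle G,H^1\rangle|\le CKL^5\beta(\beta+d/k).$$
Exchanging $x_1$ and $x_2$ gives the same bound for $H^2$.

*A coupling for $H^0$.* Let $u_1,u_2,x_2$ be independent standard Gaussians. With $\tau=c/(\beta L)$, set
$$A=\tau H^0(\,\cdot\,,u_2,\,\cdot\,,x_2).$$
By (20), $\|A\|$ has $L^p$ norm at most $1/e$. Replace $A$ by zero if its norm exceeds 1, and link $x_1$ to $u_1$ by $A$.

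Given $(u_2,x_2)$, the vector $x_1$ is standard Gaussian, so this is a coupling. Moreover,
$$\mathbb E[u_1\otimes u_2\otimes x_1\otimes x_2]=\tau H^0+E,$$
again with $\|E\|_F\le d^{-8}$.

We have $\mathbb E[x_2x_2^\top\mid u_1,u_2]=I$ and $\mathbb E[x_1x_1^\top\mid u_1,u_2]\preceq I+\tau^2YY^\top$, where now $Y=H^0(u_1,u_2,\cdot,\cdot)$. By (20), the cost is at most $C$. Lemma 5 gives $|\langle G,H^0\rangle|\le CKL^5\beta(1+d/k)$. Adding the three bounds proves the lemma. ∎

**Proof of Theorem 4.** With $\beta^2=\max\{1,22mL/d\}$, Lemmas 7 and 8 give
$$d/32\le CKL^5\beta(\beta+d/k).$$
If $\beta\le k$, then $\beta\le d/k$ because $k^2\le d$, and it follows that $\beta\ge ck/(KL^5)$. If $\beta>k$, this conclusion holds trivially.

The hypothesis on $k$ makes $ck/(KL^5)$ greater than 1. Hence $\beta^2=22mL/d$, and
$$m\ge\frac{c\,dk^2}{K^2L^{11}}.\qquad∎$$
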